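\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ox}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ea}{\mathrm{ea}}
\DeclareMathOperator{\tr}{tr}

\title{Ranking Pure Entangled States with Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entanglement between the two senders of a classical multiple access channel (MAC) can enlarge its capacity region. We ask whether it matters which state they share, given unlimited copies of a finite-dimensional pure state and the requirement of vanishing average error. First, we consider the MAC that outputs the unordered pair of its inputs, over any alphabet with at least three letters. Maximally entangled states give no gain at all on this channel, while every other entangled pure state raises the sum capacity. Second, we show that one entangled pure state is at least as good as another on every MAC exactly when the closed group generated by the ratios of its Schmidt coefficients contains that of the other. Hence maximally entangled states are the weakest entangled pure states, no two-qubit pure state is optimal for all MACs, and almost every two-qutrit pure state is. Third, maximally entangled states become optimal once one sender may pass the other a number of bits that tends to infinity, however slowly, with the blocklength. Finally, for the unordered pair channel assisted by maximally entangled states, the strong converse fails at every error probability between zero and one.
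\end{abstract}

\section{Introduction}

Entanglement is customarily counted in ebits, that is, maximally entangled qubit pairs. Many copies of a pure state can be converted into ebits and back \cite{BBPS96} with a vanishing rate of classical communication \cite{LP99}. For this reason ebits suffice to attain the entanglement-assisted capacity of a point-to-point channel \cite{BSST02}.

Leditzky, Alhejji, Levin and Smith \cite{LALS} showed that entanglement between the senders of a classical multiple access channel (MAC) can enlarge the capacity region of Ahlswede and Liao \cite{Ahl71,Liao72}. They also asked how much entanglement is needed, and found that no finite dimension suffices in general. Their explicit coding strategies use maximally entangled states. Later work sharpened the separation \cite{SLSS}, gave a regularized formula for the assisted region and studied limits on the entanglement rate \cite{PDB}, and treated non-signaling assistance \cite{FF,YJ}. To our knowledge, it has not been asked whether the capacity region depends on the \emph{kind} of entanglement. The conversion argument does not settle this, because the senders have no channel between them, even one of vanishing rate.

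In this work we answer the question for all finite-dimensional pure states. We exhibit a standard MAC on which unlimited ebits are useless although every pure state with unequal non-zero Schmidt coefficients helps. We then determine exactly when one state is at least as good as another on all MACs. The criterion is arithmetic and does not involve the entropy of entanglement. We also show that the weakness of ebits is fragile, both under a tiny amount of communication and under a relaxation of the error criterion.

Maximally entangled states are known to be suboptimal for some Bell inequalities \cite{JP11,VW11} and for channel simulation on general inputs \cite{BDHSW}, whereas they are optimal up to a constant factor in bounded-error quantum communication complexity \cite{CH19}. The Bell separations do not directly give capacity separations. The senders of a MAC choose their own inputs, may choose them after measuring, and code jointly over many channel uses.

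\section{Results}

\subsection{A Channel for Which Ebits Are Useless}

Let $N$ be a MAC with finite alphabets and $\psi$ a finite-dimensional bipartite pure state. We write $\cC_\psi(N)$ for the capacity region when the senders, Alice and Bob, share as many copies of $\psi$ as they like and may measure them jointly. The receiver holds no entanglement, and the average error must vanish. We write $\cC(N)$ for the unassisted region and $\cC_\ea(N)$ for the region with arbitrary finite-dimensional shared states. The corresponding sum capacities are $S_\psi$, $S$ and $S_\ea$. All of these are operational quantities (see Appendix~\ref{sec:prelim}).

The \emph{Schmidt weights} of $\psi$ are the non-zero eigenvalues $p_1,\dots,p_d$ of its marginal. We call $\psi$ \emph{flat} if they are all equal. Up to local isometries a flat state is the maximally entangled state $\Phi_d$, which is a product state for $d=1$ and an ebit $\Phi\coloneqq\Phi_2$ for $d=2$.

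Our first result concerns the two-user $q$-frequency channel of Chang and Wolf \cite{CW81},
\begin{align}
U_q\colon (x,y)\longmapsto \{x,y\},\qquad x,y\in\bZ_q .
\end{align}
The receiver learns which symbols were sent, but not who sent which. The region $\cC(U_q)$ is the pentagon
\begin{align}
R_1\le\log q,\qquad R_2\le \log q,\qquad R_1+R_2\le s_q\coloneqq 2\log q-1+\tfrac1q,
\label{eq:pentagon}
\end{align}
with logarithms to base $2$.

\begin{thm}\label{thm:useless}
Let $q\ge3$ and let $\psi$ be a finite-dimensional pure state. If $\psi$ is flat, then $\cC_\psi(U_q)=\cC(U_q)$. If $\psi$ is not flat, then $S_\psi(U_q)>s_q$.
\end{thm}

The channel loses one bit whenever the inputs differ, so the senders would like to agree more often. They can do so by letting their codewords depend on measurement outcomes, but the randomness of these outcomes uses up rate. With maximally entangled states we prove that this cost always cancels the gain, for every dimension and blocklength. The proof rests on a Pinsker-type inequality for measurements, whose constant is just large enough at $q=3$.

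Unequal Schmidt weights change the balance. Adapting a Bell experiment of Junge and Palazuelos \cite{JP11} and Regev \cite{Reg12}, the senders obtain of order $\sqrt k$ extra agreements in $k$ channel uses at a cost of $2\log(k+1)$ bits. The gain we certify is small: for example, $S_\ea(U_3)\ge s_3+9\times10^{-4}$. Taking parallel copies of $U_q$ makes the additive gain arbitrarily large, and ebits remain useless.

\subsection{What Kind of Entanglement Do You Need?}

Define the \emph{ratio group} $\Gamma(\psi)$ as the closed multiplicative subgroup of $(0,\infty)$ generated by the ratios $p_i/p_j$. It is either $\{1\}$, or $\lambda^{\bZ}$ for some $\lambda\in(0,1)$, or all of $(0,\infty)$.

\begin{thm}\label{thm:order}
Let $\psi$ and $\varphi$ be entangled finite-dimensional pure states. Then
\begin{align}
\cC_\varphi(N)\subseteq\cC_\psi(N)\ \text{ for every MAC }N
\qquad\Longleftrightarrow\qquad
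\Gamma(\varphi)\subseteq\Gamma(\psi).
\end{align}
If $\Gamma(\varphi)\not\subseteq\Gamma(\psi)$, then $S_\varphi(N)>S_\psi(N)$ for a MAC whose three alphabets have four letters each. Moreover, $\cC_\psi(N)=\cC_\ea(N)$ for every $N$ if and only if $\Gamma(\psi)=(0,\infty)$.
\end{thm}

The ratio group of a two-qubit state is cyclic, so no two-qubit pure state is optimal for all MACs. The states with weights $(\frac23,\frac13)$ and $(\frac34,\frac14)$ are incomparable: each beats the other on some channel. The state with weights $(\frac12,\frac13,\frac16)$ is optimal for every MAC, since $\log3$ is irrational, and the same holds for almost every two-qutrit pure state.

The ratio group is familiar from operator algebras. Its three forms correspond to the types $\mathrm{II}_1$, $\mathrm{III}_\lambda$ and $\mathrm{III}_1$ of the factor generated by one half of infinitely many copies of an entangled $\psi$ \cite{AW68}. These types govern the embezzlement of entanglement \cite{vDH03,vLSWW}, and the implication ``$\Leftarrow$'' is a consequence of that theory, for which we include an elementary proof. Our contribution is the other implication. It shows that the type can be read off from the Shannon capacities of classical channels.

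For the proof we weaken the noise in the game channel of \cite{LALS}, which builds on \cite{QS17}. Let $G$ be a non-local game with questions $(x,y)\in\cX\times\cY$, answers $(a,b)$ and loss $\ell(x,y,a,b)\in[0,1]$. Set $Q=|\cX||\cY|$ and define
\begin{align}
N_{G,\eta}(\hat x,\hat y\,|\,x,a;y,b)\coloneqq\bigl(1-\eta\,\ell(x,y,a,b)\bigr)\,\delta_{x\hat x}\delta_{y\hat y}+\frac{\eta\,\ell(x,y,a,b)}{Q}.
\label{eq:game-mac}
\end{align}
The channel of \cite{LALS} is the case $\eta=1$ with $\ell\in\{0,1\}$. Let $\ell_\psi(G)$ be the infimum of the expected loss, for uniform questions, over strategies that use finitely many copies of $\psi$. We prove that
\begin{align}
\lim_{\eta\to0}\frac{\log Q-S_\psi(N_{G,\eta})}{\eta\log(1/\eta)}=\Bigl(1-\frac1Q\Bigr)\ell_\psi(G).
\label{eq:slope}
\end{align}
Thus every gap between game values gives a gap between sum capacities, without any parallel repetition theorem. We apply this to a game that self-tests a two-qubit state whose ratio lies in $\Gamma(\varphi)\setminus\Gamma(\psi)$.

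\subsection{Ebits with a Few Extra Bits or a Small Error}

Preparing $n$ copies of a non-flat state from ebits takes $\Theta(\sqrt n)$ bits of communication \cite{LP99,HL04,HW03}. Far fewer bits are enough to recover the capacity region. Below, $S^\eps_\Phi$ is the ebit-assisted sum capacity when an asymptotic average error $\eps$ is tolerated.

\begin{thm}\label{thm:fragile}
\begin{enumerate}
\item[(i)] Let $c_n\to\infty$. Suppose that the senders share unlimited ebits and that, at blocklength $n$, Alice may send Bob $c_n$ bits before they receive their messages. Then the capacity region of every MAC $N$ is $\cC_\ea(N)$.
\item[(ii)] Without such communication, $S_\Phi^\eps(U_q)>S_\Phi(U_q)$ for all $q\ge3$ and all $\eps\in(0,1)$.
\end{enumerate}
\end{thm}

On its own, the link in (i) supplies only shared randomness, which does not change the capacity region. So on $U_q$ neither unlimited ebits nor $\log\log n$ such bits help, but the two together do. Part (ii) contrasts with the unassisted MAC, which obeys the strong converse \cite{Dueck81}. For classical networks, the connection between negligible links and strong converses is studied in \cite{KK}.

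\section{Discussion}

For the senders of a MAC, pure entangled states are not interchangeable, even in unlimited supply. They are ordered by their ratio groups, and maximally entangled states lie at the bottom of this order. A definition of the entanglement-assisted capacity of a network therefore has to say which states are allowed.

The proof of Theorem~\ref{thm:fragile} shows what ebits lack. They can produce many copies of any pure state up to random phases in the Schmidt basis, with the same phases on every copy. Since the phases are common to the whole block, coding cannot average them out. They are favorable with positive probability, and a little communication makes that probability close to one.

Several questions remain. Our converse does not cover $U_2$, the binary adder channel. We do not know whether a bounded number of bits can help on $U_q$ at vanishing error, or how large the ratio $S_\ea/S_\Phi$ can be. We also have no analogue of Theorem~\ref{thm:order} for mixed states or for more than two senders.

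\appendix

\section{Preliminaries}\label{sec:prelim}

All alphabets and Hilbert space dimensions are finite. We write $\ln$ for the natural logarithm and $h$ for the binary entropy. Trace distance is half the trace norm of the difference.

\subsection{Codes and Capacity Regions}

A code of blocklength $n$ consists of a state on systems $S_AS_B$, a POVM $\{A^{m_1}_x\}_x$ on $S_A$ for each message $m_1$ of Alice, a POVM $\{B^{m_2}_y\}_y$ on $S_B$ for each message $m_2$ of Bob, and a decoder. The outcomes $x,y$ are the input words. The messages $M_1,M_2$ are independent and uniform, and the error is the probability that the decoder fails to recover both from the output $Z^n$.

A pair $(R_1,R_2)$ is \emph{$\eps$-achievable with $\psi$} if there are codes on states $\psi^{\ox k_n}$, with $k_n$ arbitrary, whose rates have lower limits at least $R_1,R_2$ and whose error has upper limit at most $\eps$. The supremum of $R_1+R_2$ over such pairs is $S^\eps_\psi(N)$, and $S_\psi=S^0_\psi$. The region $\cC_\psi(N)$ is the closure of the set of $0$-achievable pairs. Allowing arbitrary states defines $\cC_\ea(N)$.

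By padding, it is enough to construct codes along blocklengths $n_l\to\infty$ with $n_{l+1}/n_l\to1$. The error is affine in the shared state, so a mixture of states can be replaced by one of its components. In the same way, randomness shared by all three parties can be fixed.

By Fano's inequality, the codes for a $0$-achievable pair satisfy $nR_1\le I(M_1;Z^n|M_2)+o(n)$ and $n(R_1+R_2)\le I(M_1M_2;Z^n)+o(n)$. If $X^n$ is a function of Alice's outcome and $Y^n$ is a function of Bob's, then
\begin{align}
I(M_1;X^nY^n|M_2)\le I(M_1;X^nS_B)=I(M_1;X^n|S_B)\le\sum_{i=1}^nH(X_i|S_B),
\label{eq:steer}
\end{align}
where $S_B$ is taken before Bob measures. The first step is data processing, since $(M_2,Y^n)$ is generated from $S_B$. The second holds because $M_1$ is independent of $S_B$. The third uses that $X^n$ is classical, together with strong subadditivity. The same bound holds with the senders exchanged.

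\subsection{Comparing Schmidt Weights}

Let $\Psi,\Psi'$ be pure states with Schmidt weights $p,p'$, sorted in decreasing order and padded with zeros. Put $\Delta(\Psi,\Psi')=\sum_i|p_i-p'_i|$. This quantity is invariant under local isometries. It is at most the trace norm of the difference of the marginals, so
\begin{align}
\Delta(\Psi,\Psi')\le2\|\Psi-\Psi'\|.
\label{eq:delta-upper}
\end{align}
Conversely, local isometries that align the Schmidt bases give $\|\Psi-\Psi'\|^2=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2\le\Delta(\Psi,\Psi')$.

Let $f_\Psi$ be the density of the random variable $-\ln p_I+E$, where $I\sim p$ and $E$ is an independent exponential variable of mean one. Explicitly, $f_\Psi(s)=e^{-s}\,\#\{i:p_i>e^{-s}\}$. Substituting $t=e^{-s}$ and using that both sequences are sorted, we find
\begin{align}
\|f_\Psi-f_{\Psi'}\|_1=\int_0^\infty\sum_i\bigl|1[p_i>t]-1[p'_i>t]\bigr|\,dt=\Delta(\Psi,\Psi').
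\label{eq:density}
\end{align}
This is the matrix case of a formula of Haagerup and St{\o}rmer \cite{HS90}, which was applied to embezzlement in \cite{vLSWW}.

\section{Converting States Without Communication}

We say that $\psi$ \emph{simulates} $\varphi$ if local operations on finitely many copies of $\psi$ produce $\varphi$ to any desired accuracy. The next two propositions are finite-dimensional forms of facts from the theory of infinite tensor products \cite{AW68,vLSWW}.

\begin{prop}\label{prop:simulate}
If $\psi$ is entangled and $\Gamma(\varphi)\subseteq\Gamma(\psi)$, then $\psi$ simulates $\varphi$.
\end{prop}

\begin{proof}
Given $\eps>0$, it suffices to find $k$ and a pure state $\xi$ with $\Delta(\psi^{\ox k},\varphi\ox\xi)\le\eps$. If $\psi=\Phi_d$, then $\varphi=\Phi_{d'}$ for some $d'$, and $\xi=\Phi_{\lfloor d^k/d'\rfloor}$ gives $\Delta\le2d'/d^k$ for large $k$.

Now let $\psi$ be non-flat with weights $p_i$, write $f_k=f_{\psi^{\ox k}}$, and consider
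\[
\Sigma=\bigl\{s\in\mathbb{R}:\ \|f_k(\cdot-s)-f_k\|_1\to0\text{ as }k\to\infty\bigr\}.
\]
This is an additive group. It is closed, because the exponential summand ensures that $\|f_k(\cdot-s)-f_k\|_1\le2|s|$ for all $k$.

We claim that $s=\ln(p_i/p_j)$ lies in $\Sigma$ for $i\ne j$. The variable with density $f_k$ is $E-\sum_{t=1}^k\ln p_{I_t}$, with independent $I_t\sim p$. Condition on $E$, on the set of $t$ with $I_t\in\{i,j\}$, and on the values of the remaining $I_t$. If that set has $l$ elements, the variable is a constant plus $sB$, where $B$ is binomial with $l$ trials and parameter $p_j/(p_i+p_j)$. By unimodality, the total variation distance between $B$ and $B+1$ is $\max_b\Pr(B=b)=O(l^{-1/2})$. Since $l\to\infty$ in probability, the claim follows. Therefore $\ln\Gamma(\psi)\subseteq\Sigma$.

Let $r_1,r_2,\dots$ be the weights of $\varphi$. The group $\Sigma$ is unbounded and $\ln(D+1)-\ln D\to0$, so there is an integer $D$ such that $\ln(D/r_1)$ is within $\eps/4$ of $\Sigma$. As $\ln(r_1/r_a)\in\Sigma$, the same holds for every $\ln(D/r_a)$. For $\xi=\Phi_D\ox\psi^{\ox k}$ we have
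\[
f_{\varphi\ox\xi}=\sum_ar_a\,f_k\bigl(\cdot-\ln(D/r_a)\bigr).
\]
By \eqref{eq:density}, the upper limit of $\Delta(\psi^{\ox k},\varphi\ox\xi)$ as $k\to\infty$ is at most $\eps/2$.
\end{proof}

For $\lambda\in(0,1)$, let $\psi_\lambda=(|00\rangle+\sqrt\lambda\,|11\rangle)/\sqrt{1+\lambda}$.

\begin{prop}\label{prop:obstruction}
If $\lambda\in(0,1)$ is not in $\Gamma(\psi)$, then there is $\delta>0$ such that $\Delta(\psi^{\ox k},\psi_\lambda\ox\xi)\ge\delta$ for all $k$ and all pure states $\xi$.
\end{prop}

\begin{proof}
The group $\Gamma(\psi)$ is trivial or cyclic. Hence there is a real $t$ with $\gamma^{\ii t}=1$ for all $\gamma\in\Gamma(\psi)$ and $\lambda^{\ii t}\ne1$. A state $\Psi$ with weights $p_j$ satisfies
\[
\int e^{\ii ts}f_\Psi(s)\,ds=\frac1{1-\ii t}\sum_jp_j^{1-\ii t}.
\]
The sum is multiplicative under tensor products and has modulus at most one. Its modulus equals one for $\psi^{\ox k}$, and is at most $\kappa=|1+\lambda^{1-\ii t}|/(1+\lambda)<1$ for $\psi_\lambda\ox\xi$. By \eqref{eq:density} we may take $\delta=(1-\kappa)/|1-\ii t|$.
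\end{proof}

\section{The Unordered Pair Channel}

Throughout this section $q\ge3$. Independent uniform inputs achieve the region \eqref{eq:pentagon}, by the theorem of Ahlswede and Liao.

\subsection{Maximally Entangled Strategies}

Let $\tau=\tr/d$ be the normalized trace on $d\times d$ matrices. We use the binary case of the refined Pinsker inequality of \cite{OW05}: for $r\in[0,1]$ and $p\in(0,1)$,
\begin{align}
r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p}\ \ge\ \frac{\ln((1-p)/p)}{1-2p}\,(r-p)^2,
\label{eq:OW}
\end{align}
where the coefficient is read as $2$ at $p=\frac12$. We first derive a version for non-commuting measurement operators.

\begin{lem}\label{lem:pinsker}
Every POVM $\{G_s\}_{s\in\bZ_q}$ on $\mathbb{C}^d$ satisfies
\[
\sum_s\tau\bigl(G_s\log(qG_s)\bigr)\ge2\sum_s\tau\bigl((G_s-\tfrac1q)^2\bigr).
\]
\end{lem}

\begin{proof}
Put $f(t)=t\ln(qt)-2\ln2\,(t-\frac1q)^2$, and let $\{G_s\}$ minimize $F=\sum_s\tau(f(G_s))$ over the compact set of POVMs. We must show that $F\ge0$.

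Every $G_s$ is positive definite. Indeed, under $G_s\mapsto(1-\delta)G_s+\delta/q$, the value of $f$ at a zero eigenvalue changes by $(\delta/q)\ln\delta+O(\delta)$, and at any other eigenvalue by $O(\delta)$. A zero eigenvalue would therefore contradict minimality.

We may thus add a small Hermitian matrix to one $G_s$ and subtract it from another. Stationarity shows that $f'(G_s)$ is the same matrix $L$ for all $s$. Each $G_s$ commutes with $L$, so the POVM is a direct sum over the eigenspaces of $L$, and $F$ is a weighted average of its values on the summands. It remains to treat one summand, on which $L$ is a scalar.

Since $f'$ is strictly concave, at most two different eigenvalues occur among all the $G_s$ on this summand. If only one occurs, it is $1/q$ and $F=0$. Otherwise $G_s=t_1+(t_2-t_1)P_s$ with $t_1<t_2$ and projections $P_s$. The POVM condition makes $\sum_sP_s$ a scalar $x$. Some $P_s$ is non-zero and some $1-P_s$ is non-zero, so $1\le x\le q-1$.

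Set $p=x/q$ and $r=xt_2$, so that $1-r=(q-x)t_1$. Then
\[
\sum_s\tau\bigl(G_s\ln(qG_s)\bigr)=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p},
\qquad
\sum_s\tau\bigl((G_s-\tfrac1q)^2\bigr)=\frac{(r-p)^2}{q\,p(1-p)}.
\]
Let $w=\ln((1-p)/p)$, and note that $|w|\le\ln(q-1)$. By \eqref{eq:OW}, the first sum is at least the second multiplied by
\[
\frac{q\,p(1-p)\,w}{1-2p}=\frac{q\,w}{2\sinh w}\ \ge\ \frac{(q-1)\ln(q-1)}{q-2}\ \ge\ 2\ln2 .
\]
Here we used that $w/\sinh w$ decreases in $|w|$, and that $y\ln y/(y-1)$ increases for $y>1$.
\end{proof}

\begin{prop}\label{prop:converse}
Every code of blocklength $n$ for $U_q$ whose shared state is $\Phi_d$ satisfies $I(M_1M_2;Z^n)\le ns_q$.
\end{prop}

To show that shared randomness does not help a MAC, one reveals it to the receiver. We imitate this by giving the receiver a quantum system that is independent of the messages. There are two natural choices, according to which sender is regarded as measuring first. We average the two resulting bounds.

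\begin{proof}[Proof of Proposition~\ref{prop:converse}]
After transposing Bob's operators, the input words have distribution $\tau(A^{m_1}_xB^{m_2}_y)$ given the messages. Introduce a $d$-dimensional system $R$ through the state
\[
\bE_{m_1,m_2}\sum_{x,y}|m_1,m_2,x,y\rangle\langle m_1,m_2,x,y|\ox\frac1d\sqrt{A^{m_1}_x}\,B^{m_2}_y\sqrt{A^{m_1}_x}.
\]
Its classical marginal is the correct one, and $R$ is maximally mixed for each message pair. As in \eqref{eq:steer},
\begin{align}
I(M_1M_2;Z^n)\le I(M_1M_2;Z^n|R)\le\sum_iH(Z_i|R).
\label{eq:reveal}
\end{align}
Exchanging the roles of the two POVMs defines a system $R'$ for which \eqref{eq:reveal} also holds. It now suffices to prove $H(Z_i|R)+H(Z_i|R')\le2s_q$ for a fixed $i$.

For $s\in\bZ_q$, define Hermitian matrices $a_s,b_s$ by
\[
\tfrac1q+a_s=\bE_{m_1}\sum_{x:\,x_i=s}A^{m_1}_x,\qquad
\tfrac1q+b_s=\bE_{m_2}\sum_{y:\,y_i=s}B^{m_2}_y .
\]
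We regard $a=(a_s)$ and $b=(b_s)$ as vectors with inner product $\langle a,b\rangle=\sum_s\tau(a_sb_s)$. Since the messages are independent and $\sum_sa_s=\sum_sb_s=0$,
\begin{align}
\Pr(X_i=Y_i)=\tfrac1q+\langle a,b\rangle .
\label{eq:agree}
\end{align}

Consider the unital map $\Lambda(T)=\bE_{m_1}\sum_x\sqrt{A^{m_1}_x}\,T\sqrt{A^{m_1}_x}$. For Hermitian $T$ and $A\ge0$ we have
\[
0\le\tau\bigl((A^{1/4}TA^{1/4})^2\bigr)=\tau(T\sqrt A\,T\sqrt A)\le\tau(T^2A),
\]
by the Cauchy--Schwarz inequality. Acting componentwise on our vectors, $\Lambda$ is therefore a self-adjoint operator with $0\le\Lambda\le1$. The same holds for the map $\Lambda'$ built from Bob's POVMs.

Let $(X',Y')$ be the pair $(X_i,Y_i)$ in uniformly random order. The joint state of $X'$ and $R$, and likewise of $Y'$ and $R$, is $\sum_s|s\rangle\langle s|\ox G_s/d$ with $G_s=\frac1q+\frac12(a_s+\Lambda b_s)$. Lemma~\ref{lem:pinsker} gives
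\[
H(X'|R)=H(Y'|R)=-\sum_s\tau(G_s\log G_s)\le\log q-\tfrac12\|a+\Lambda b\|^2 .
\]
The pair $(X',Y')$ consists of $Z_i$ and, when $X_i\ne Y_i$, one independent uniform bit. Thus $H(X'Y'|R)=H(Z_i|R)+\Pr(X_i\ne Y_i)$. Strong subadditivity and \eqref{eq:agree} yield the first of the bounds
\begin{align}
H(Z_i|R)\le s_q+\langle a,b\rangle-\|a+\Lambda b\|^2,\qquad
H(Z_i|R')\le s_q+\langle a,b\rangle-\|b+\Lambda'a\|^2,
\label{eq:two-bounds}
\end{align}
and the second follows by symmetry.

If $\langle a,b\rangle\le0$ we are done. Otherwise put $\xi=\|a+b/2\|-\|b\|/2$, so that $0\le\xi\le\|a\|$. Since $\|\Lambda-\frac12\|\le\frac12$, we have $\|a+\Lambda b\|\ge\xi$. Expanding $(\xi+\|b\|/2)^2=\|a+b/2\|^2$ gives
\[
\|a+\Lambda b\|^2\ge\xi^2=\langle a,b\rangle+\|a\|^2-\xi\|b\|\ge\langle a,b\rangle+\|a\|^2-\|a\|\|b\| .
\]
Adding the analogous inequality for $b+\Lambda'a$, we obtain
\[
\|a+\Lambda b\|^2+\|b+\Lambda'a\|^2\ge2\langle a,b\rangle+(\|a\|-\|b\|)^2 .
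\]
Together with \eqref{eq:two-bounds}, this proves the claim.
\end{proof}

Tensor powers of flat states are flat, and \eqref{eq:steer} gives $R_1,R_2\le\log q$. Hence $\cC_\psi(U_q)$ is the pentagon \eqref{eq:pentagon} for every flat $\psi$. This is the first assertion of Theorem~\ref{thm:useless}.

\subsection{A Strategy with Unequal Schmidt Weights}\label{sec:block}

We first show that extra agreements can be traded for rate. For $T\subseteq\bZ_q^n$, a \emph{$T$-strategy} consists of a shared state and measurements by which Alice turns any word $u\in\bZ_q^n$ into a word $x\in u+T$, and Bob turns any $v\in\bZ_q^n$ into a word $y\in v+T$.

\begin{prop}\label{prop:agreement}
Let $0\le2\sigma<\gamma\le\frac13$ and $\eps\ge0$. Suppose that for a sequence of blocklengths $n\to\infty$ there are $T$-strategies with $|T|\le2^{n\sigma}$ such that, for independent uniform $u$ and $v$,
\[
\Pr\bigl(\#\{i:x_i=y_i\}\ge n(\tfrac1q+\gamma)\bigr)\ge1-\eps-o(1).
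\]
Then for every $0<R<\frac12(s_q+\gamma-2\sigma)$ there are codes for $U_q$ with these blocklengths and states, rates at least $(R,R)$, and error at most $\eps+o(1)$.
\end{prop}

\begin{proof}
Draw $M=\lceil2^{nR}\rceil$ words $u(m_1)$ and $M$ words $v(m_2)$ independently and uniformly. The senders apply the strategy to their words and transmit $x$ and $y$. Let $\mathcal{L}(z)$ be the set of pairs $(u,v)$ for which some $x\in u+T$ and $y\in v+T$ give the output $z$. The receiver looks for a unique message pair whose words lie in $\mathcal{L}(z)$. The true pair always qualifies.

Since $y$ and $z$ determine $x$, each $v$ occurs in at most $|T|^2$ pairs of $\mathcal{L}(z)$, and so does each $u$. If $z$ shows at least $n(\frac1q+\gamma)$ agreements, then $|\mathcal{L}(z)|\le2^{n(1-1/q-\gamma)}|T|^2$. The words of the unsent messages are uniform and independent of the sent words and of $z$. The expected error is therefore at most
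\[
\eps+o(1)+2M\,2^{-n(\log q-2\sigma)}+M^2\,2^{-n(s_q+\gamma-2\sigma)} .
\]
The last term vanishes by the choice of $R$. The term before it vanishes because $s_q/2\le\log q-\frac13\le\log q-\gamma$, which gives $R<\log q-\frac\gamma2-\sigma<\log q-2\sigma$.
\end{proof}

Our basic block follows the idea of \cite{JP11,Reg12}: a state with one dominant Schmidt weight is measured in bases with random phases. Let $K=q^r$ and $k=K-1$, and label $k$ channel uses by the non-zero $i\in\bZ_q^r$. For $\mu>0$ and an angle $\vartheta$, the senders share
\[
\chi(K,\mu,\vartheta)=\frac1{\sqrt{1+k\mu}}\Bigl(|00\rangle+e^{\ii\vartheta}\sqrt\mu\sum_{i\ne0}|ii\rangle\Bigr).
\]
Let $T_K=\{(i\cdot j)_{i\ne0}:j\in\bZ_q^r\}$, a set of $K$ words. With $\zeta=e^{2\pi\ii/q}$, define
\[
e_x=K^{-1/2}\Bigl(|0\rangle+\sum_{i\ne0}\zeta^{x_i}|i\rangle\Bigr),\qquad x\in\bZ_q^k.
\]
By orthogonality of characters, $\{e_x:x\in u+T_K\}$ is an orthonormal basis for each $u$. Alice measures in this basis, and Bob measures in the conjugate basis $\{\overline{e_y}:y\in v+T_K\}$.

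Every word lies in $K$ of the sets $u+T_K$. For independent uniform $u,v$, the outcomes therefore have distribution
\[
\Pr(x,y)=\frac{q^{-2k}}{1+k\mu}\,\Bigl|1+e^{\ii\vartheta}\sqrt\mu\sum_{i\ne0}\zeta^{y_i-x_i}\Bigr|^2 .
\]
When we sum over all pairs with $x_i=y_i$, every cross term that involves another position cancels. Thus
\[
\Pr(x_i=y_i)=\frac{|1+e^{\ii\vartheta}\sqrt\mu|^2+(k-1)\mu}{q(1+k\mu)} ,
\]
and the expected number of agreements in the block is
\begin{align}
\frac kq+g\cos\vartheta,\qquad g=\frac{2k\sqrt\mu}{q(1+k\mu)} .
\label{eq:gain}
\end{align}
We always have $g\le\sqrt k/q\le k/3$. If $\lambda/k\le\mu\le1/k$, then also $g\ge\sqrt{\lambda k}/q$.

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:useless}]
Since $\psi$ is not flat, it is entangled and $\Gamma(\psi)$ contains some $\lambda<1$. Choose $r$ so large that $\sqrt{\lambda k}/q>2\log K$, and choose a power $\mu$ of $\lambda$ in $[\lambda/k,1/k]$. Use $l$ independent blocks with $\vartheta=0$, so that $n=lk$ and $T=T_K^l$.

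By the law of large numbers, Proposition~\ref{prop:agreement} applies with $\eps=0$, $\sigma=(\log K)/k$ and any $\gamma\in(2\sigma,g/k)$. The shared state has ratio group $\mu^{\bZ}\subseteq\Gamma(\psi)$, so $\psi$ simulates it by Proposition~\ref{prop:simulate}. Hence
\[
S_\psi(U_q)\ge s_q+\frac{g-2\log K}{k}>s_q .\qedhere
\]
\end{proof}

For $q=3$, $r=9$ and $\mu=1/k$ we get $k=19682$, $g>46.7$ and $2\log K<28.6$. This gives the bound $S_\ea(U_3)\ge s_3+9\times10^{-4}$ quoted in the main text.

\section{Encoding a Game in a Weakly Noisy MAC}

\subsection{The Sum Capacity at Low Noise}

In the channel \eqref{eq:game-mac} a sender may obtain her question from a measurement, which is not allowed in the game. The next lemma shows that this gains little if the question is nearly uniform and nearly independent of the other player's system. This use of Uhlmann's theorem is borrowed from work on parallel repetition \cite{JPY14}.

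\begin{lem}\label{lem:round}
Let POVMs $\{A_{x,a}\}$ and $\{B_{y,b}\}$ be measured on a pure state $\Psi$, and let $\delta=\log Q-H(X|S_B)-H(Y|S_A)$. Then the distribution of $(x,a,y,b)$ is within total variation distance $\sqrt{2\delta}$ of one produced by independent uniform questions and a game strategy on the same state $\Psi$.
\end{lem}

\begin{proof}
Write $\delta=\delta_A+\delta_B$ with $\delta_A=\log|\cX|-H(X|S_B)$. Let $\rho$ be the marginal of $\Psi$ on $S_B$, and let $\rho_x$ be that of the vector $v_x=\sum_a|a\rangle\ox\sqrt{A_{x,a}}\,\Psi$. Then $\delta_A$ is the relative entropy of $\sum_x|x\rangle\langle x|\ox\rho_x$ with respect to $|\cX|^{-1}1\ox\rho$. The standard bound $-2\log F\le D$ between fidelity and relative entropy gives
\[
F\coloneqq|\cX|^{-1/2}\sum_x\|\sqrt{\rho_x}\sqrt\rho\|_1\ge2^{-\delta_A/2}.
\]
By Uhlmann's theorem there are isometries $V_x$, from $S_A$ to the answer register together with $S_A$, such that $\langle v_x|V_x\Psi\rangle=\|\sqrt{\rho_x}\sqrt\rho\|_1$. The unit vectors $\sum_x|x\rangle\ox v_x$ and $|\cX|^{-1/2}\sum_x|x\rangle\ox V_x\Psi$ have overlap $F$. Their trace distance is $\sqrt{1-F^2}\le\sqrt{\delta_A}$.

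Let Alice instead draw $x$ uniformly, apply $V_x$ and measure the answer register. Whatever Bob measures, this changes the joint distribution by at most $\sqrt{\delta_A}$. The analogous replacement for Bob changes it by at most $\sqrt{\delta_B}$, whatever Alice measures. Making both replacements in turn costs at most $\sqrt{\delta_A}+\sqrt{\delta_B}\le\sqrt{2\delta}$.
\end{proof}

\begin{prop}\label{prop:slope}
Equation \eqref{eq:slope} holds for every game $G$ and every pure state $\psi$.
\end{prop}

At low noise, a good code has to use almost all the entropy of the questions to carry messages. By \eqref{eq:steer} the hypothesis of Lemma~\ref{lem:round} then holds with small $\delta$ at a typical position, so the senders are essentially playing the game there.

\begin{proof}[Proof of Proposition~\ref{prop:slope}]
Let $\eta\le\frac12$, and abbreviate $S=S_\psi(N_{G,\eta})$, $c=1-1/Q$ and $\beta=h(\eta)+\eta\log Q$. On an input with loss $\ell$, the output differs from the question pair with probability $c\eta\ell$.

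Take a strategy on copies of $\psi$ with expected loss $\bar\ell$. Playing it in every channel use gives an ordinary MAC whose inputs are the questions. With uniform inputs, the Ahlswede--Liao theorem and Fano's inequality give
\begin{align}
S\ge I(XY;Z)\ge\log Q-h(c\eta\bar\ell)-\eta\log Q\ge\log Q-\beta .
\label{eq:ach}
\end{align}
Since $h(c\eta\bar\ell)=c\bar\ell\,\eta\log(1/\eta)+O(\eta)$, the upper limit of the quotient in \eqref{eq:slope} is at most $c\,\ell_\psi(G)$.

For the converse, take a code on copies of $\psi$ with $I(M_1M_2;Z^n)\ge n(S-\eta)$. Let $X^n,Y^n$ be the question parts of its inputs, and put $\delta_i=\log Q-H(X_i|S_B)-H(Y_i|S_A)$. Independence of the messages, \eqref{eq:steer} and Fano's inequality give
\begin{align*}
I(M_1M_2;Z^n)&\le I(M_1;X^nY^n|M_2)+I(M_2;X^nY^n|M_1)+H(Z^n|X^nY^n)\\
&\le n\log Q-\sum_i\delta_i+n\beta .
\end{align*}
Comparing with \eqref{eq:ach}, we find $\frac1n\sum_i\delta_i\le2\beta+\eta$.

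The $i$-th inputs arise from one POVM for each sender, obtained by averaging over that sender's message and discarding the other positions. By Lemma~\ref{lem:round}, their expected loss $\ell_i$ is at least $\ell_\psi(G)-\sqrt{2\delta_i}$. By concavity of the square root,
\[
\frac1n\sum_i\ell_i\ge\ell_\psi(G)-\sqrt{4\beta+2\eta}.
\]
On an input with loss $\ell$, the output has entropy at least $h(c\eta\ell)\ge c\eta\ell\log(1/\eta)$. The channel is memoryless, so $I(M_1M_2;Z^n)\le n\log Q-c\eta\log(1/\eta)\sum_i\ell_i$. Altogether,
\[
\log Q-S\ \ge\ c\,\eta\log(1/\eta)\Bigl(\ell_\psi(G)-\sqrt{4\beta+2\eta}\Bigr)-\eta .
\]
Dividing by $\eta\log(1/\eta)$ and letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{Tilted CHSH Games}

We use the following result of Bamps and Pironio \cite[Secs.~II.A and III]{BP15}. Let $\lambda=\tan^2\theta$ with $0<\theta<\pi/4$, and let $\alpha=2/\sqrt{1+2\tan^22\theta}$. For $\pm1$-valued observables, the expression
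\[
I_\alpha=\langle\alpha A_0+A_0B_0+A_0B_1+A_1B_0-A_1B_1\rangle
\]
has quantum maximum $\sqrt{8+2\alpha^2}$, which is attained on $\psi_\lambda$. If a pure state $\Psi$ comes within $\epsilon$ of this maximum, then local isometries bring $\Psi$ within norm distance $O(\sqrt\epsilon)$ of $\psi_\lambda\ox\xi$ for some state $\xi$. The implied constant depends only on $\lambda$.

Let $G_\lambda$ be the game with questions $x,y\in\{0,1\}$, answers $a,b\in\{\pm1\}$ and loss
\[
\ell(x,y,a,b)=\tfrac12-\tfrac14\Bigl((-1)^{xy}ab+\tfrac\alpha2(1-x)a\Bigr)\in[0,1].
\]
Its expected loss is $\frac12-I_\alpha/16$, and all three alphabets of $N_{G_\lambda,\eta}$ have four letters.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Suppose that $\Gamma(\varphi)\subseteq\Gamma(\psi)$. Since $\Gamma(\varphi^{\ox k})=\Gamma(\varphi)$, Proposition~\ref{prop:simulate} lets us run any code for $\varphi$ on copies of $\psi$, with an arbitrarily small increase in error. Hence $\cC_\varphi(N)\subseteq\cC_\psi(N)$.

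Otherwise there is $\lambda\in\Gamma(\varphi)\setminus\Gamma(\psi)$, and by passing to the inverse we may assume $\lambda<1$. The state $\varphi$ simulates $\psi_\lambda$, so $\ell_\varphi(G_\lambda)$ is the quantum minimum of the loss. A strategy on $\psi^{\ox k}$ can be made projective by adding local ancillas, which leaves the Schmidt weights unchanged. If it comes within $\epsilon$ of the maximum of $I_\alpha$, then self-testing and \eqref{eq:delta-upper} give $\Delta(\psi^{\ox k},\psi_\lambda\ox\xi)=O(\sqrt\epsilon)$. By Proposition~\ref{prop:obstruction}, $\epsilon$ is bounded away from zero uniformly in $k$. Thus $\ell_\psi(G_\lambda)>\ell_\varphi(G_\lambda)$, and Proposition~\ref{prop:slope} gives $S_\varphi(N_{G_\lambda,\eta})>S_\psi(N_{G_\lambda,\eta})$ for all small $\eta>0$.

Finally, if $\Gamma(\psi)=(0,\infty)$, then $\psi$ simulates every pure state, so $\cC_\psi=\cC_\ea$. If not, the preceding paragraph applies to $\varphi=\psi_\lambda$ for any $\lambda\in(0,1)\setminus\Gamma(\psi)$.
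\end{proof}

\section{Ebits and a Common Random Phase}

\subsection{Arbitrarily Slowly Growing Communication}

For $\varphi=\sum_a\sqrt{r_a}\,|aa\rangle$ and $t\in\mathbb{R}$, let $\varphi_t=\sum_ar_a^{1/2+\ii t}|aa\rangle$. As in \cite{CH19}, we cut a state into pieces whose Schmidt weights are comparable. The point here is that for a tensor power, the cutting amounts to one small phase error $t$ common to all copies.

\begin{prop}\label{prop:window}
For all $t_0,\eps>0$ there are a constant $c$ and a probability measure $\nu$ with $\nu([-t_0,t_0])\ge1-\eps$ such that the following holds. For every $\varphi$ and every $l$, the state
\[
\omega_l=\int|\varphi_t\rangle\langle\varphi_t|^{\ox l}\,d\nu(t)
\]
is a mixture of pure states, each of which can be prepared within trace distance $\eps$ from ebits and $c$ bits sent from Alice to Bob.
\end{prop}

\begin{proof}
Let $\nu$ have density $\sin^2(wt)/(\pi wt^2)$. Its mass outside $[-t_0,t_0]$ is at most $2/(\pi wt_0)$, and we fix $w$ so that this is at most $\eps$. The characteristic function of $\nu$ is $u\mapsto\max\{0,1-|u|/2w\}$. If $p_i$ are the weights of $\varphi^{\ox l}$, then comparing matrix elements gives
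\[
\omega_l=\frac1{2w}\int|v_s\rangle\langle v_s|\,ds,\qquad v_s=\sum_{i:\,|\ln p_i-s|\le w}\sqrt{p_i}\,|ii\rangle .
\]

Normalize a non-zero $v_s$. If it has $D$ weights, the largest satisfies $p_{\max}\le e^{2w}/D$. Fix an integer $J\ge8e^{2w}/\eps^2$. If $D\le J^2$, Alice prepares the state and teleports Bob's half, using $c=2\lceil2\log J\rceil$ bits.

Otherwise let $b=\lfloor D/J\rfloor$. Split the $bJ$ largest weights into $J$ consecutive groups of size $b$, lower each weight to the minimum of its group, and drop the fewer than $J$ remaining weights. The total weight removed is at most $(b+J)p_{\max}\le2e^{2w}/J\le\eps^2/4$. After renormalization, the new state has overlap at least $\sqrt{1-\eps^2/4}$ with the old one, so their trace distance is at most $\eps/2$.

The new state is the tensor product of $\Phi_b$ and a state of Schmidt rank $J$. The first factor can be obtained from ebits within distance $\eps/2$ by Proposition~\ref{prop:simulate}, and the second can be teleported.
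\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fragile}(i)]
Communication before the messages arrive only prepares a shared state, so the region is contained in $\cC_\ea(N)$.

Conversely, let $(R_1,R_2)\in\cC_\ea(N)$ and $0<\eps<\frac16$. Take an inner code of blocklength $k\ge1/\eps$ on a pure state $\varphi$, with error at most $\eps$ and with $L_j\ge2^{k(R_j-\eps)}$ messages for sender $j$. Choose $t_0>0$ so that this code has error at most $2\eps$ on $\varphi_t$ whenever $|t|\le t_0$.

By the Gilbert--Varshamov argument, there are outer codes in $\bZ_{L_j}^l$ with minimum distance greater than $6\eps l$ and at least $2^{-l}L_j^{(1-6\eps)l}$ words. Each sender adds to her outer codeword an independent uniform word known to the receiver. The $l$ resulting symbols are then sent with the inner code, using the state $\omega_l$.

Condition on a value $|t|\le t_0$. The inner decodings then fail independently, each with probability at most $2\eps$. With probability $1-o(1)$, uniformly in $t$, at most $3\eps l$ of them fail, and both outer codewords are recovered. The total error is thus at most $\eps+o(1)$.

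Fix the added words and a pure component of $\omega_l$ without increasing the error, and prepare that component by Proposition~\ref{prop:window}. We obtain codes with error at most $2\eps+o(1)$ and rates at least $(1-6\eps)(R_j-\eps)-\eps$. They use $c$ bits, where $c$ does not depend on $l$. Since $c_n\ge c$ for all large $n$, we may let $\eps$ tend to zero sufficiently slowly with $n$.
\end{proof}

\begin{rem}
If Bob guesses the $c$ bits, the code succeeds with probability bounded away from zero. Ebits alone therefore approach every point of $\cC_\ea(N)$ with non-vanishing success probability. In particular, $\cC_\Phi$ cannot be separated from $\cC_\ea$ by showing that the success probability decays with the blocklength.
\end{rem}

\subsection{Failure of the Strong Converse}

With ebits alone, the senders can run the blocks of Appendix~\ref{sec:block} with a uniformly random common angle. The excess in \eqref{eq:gain} then has mean zero. By combining blocks of different sizes, we confine its negative values to a set of angles of probability $\eps$.

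\begin{proof}[Proof of Theorem~\ref{thm:fragile}(ii)]
Fix an integer $m\ge2/\eps^2$. For $j=1,\dots,m-1$, a block of type $j$ has $K_j=q^{rj}$ and $k_j=K_j-1$, and uses the state $\chi(K_j,1/K_j,j\vartheta+\pi)$. Its coefficient in \eqref{eq:gain} satisfies $g_j\ge\sqrt{k_j/2}/q$. We fix $r$ so large that $\log K_j\le g_j/(10m)$ for all $j$.

For large $l$, take $l_j=\lfloor l(m-j)/g_j\rfloor$ blocks of type $j$. All blocks use the same $\vartheta$, drawn uniformly from $[-\pi,\pi]$. This is a $T$-strategy with
\[
\log|T|=\sum_jl_j\log K_j\le\frac{lm}{20},\qquad
\kappa l-O(1)\le n\le\kappa l,\qquad
\kappa\coloneqq\sum_j\frac{(m-j)k_j}{g_j}\ge m .
\]

Given $\vartheta$, the expected number of agreements exceeds $n/q$ by
\[
-\sum_jl_jg_j\cos j\vartheta
=-l\sum_{j=1}^{m-1}(m-j)\cos j\vartheta+O(1)
=\frac{lm}2\Bigl(1-\frac{\sin^2(m\vartheta/2)}{m\sin^2(\vartheta/2)}\Bigr)+O(1),
\]
by the formula for the Fej\'er kernel. With probability $1-\eps$ we have $|\vartheta|\ge\eps\pi$. In that case $|\sin(\vartheta/2)|\ge\eps$, and the expected excess is at least $lm/4-O(1)$. The blocks are independent given $\vartheta$, so the variance is $O(l)$. By Chebyshev's inequality, the excess is at least $lm/5$ with overall probability at least $1-\eps-o(1)$.

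Proposition~\ref{prop:agreement} now applies with $\gamma=m/(5\kappa)$ and $\sigma=m/(15\kappa)$. It gives codes with a fixed sum rate above $s_q$ and error at most $\eps+o(1)$.

It remains to replace the shared state by ebits. For fixed $\vartheta$, the amplitude of a Schmidt basis vector equals $\pm(q^{-r/2}e^{\ii\vartheta})^E$ times a common constant, where $E$ is the sum of the types of the blocks with non-zero index. Averaging over $\vartheta$ removes all coherence between different values of $E$. The shared state is therefore a mixture of flat states. We keep its best component and simulate it with ebits by Proposition~\ref{prop:simulate}. Hence $S^\eps_\Phi(U_q)>s_q$, while $S_\Phi(U_q)=s_q$ by Theorem~\ref{thm:useless}.
\end{proof}

\end{document}
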